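# Safe Bandits with Arbitrary Constraints: Learning Reduces to Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit problems in which all actions must be safe with high probability, although the safe set is unknown and safety itself may never be observed. Optimal rates are known for particular linear constraints. We characterize the attainable regret guarantees above $\sqrt T$ for general observation models and arbitrary safe sets. The *certification cost* of an instance is the least regret there of a policy that may be tailored to that instance but must stay safe on all others. First, for every regret target of at least $\sqrt T$, a single safe policy meets the target on all instances whose certification cost is below it. Second, an instance-dependent regret bound of at least $\sqrt T$ is attainable if and only if it is attainable on every pair of instances. Both statements hold up to a factor, in regret and in risk, that does not depend on the constraint. Ignoring logarithms, the factor is the star number of the model class times its metric entropy. The star number is necessary for every observation model, the full product is necessary for linear bandits, and pairs cannot be replaced by single instances.

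## 1 Introduction

In a *stochastic bandit* problem, a learner repeatedly picks an action and sees a random outcome that includes a reward. It is judged by its regret over $T$ rounds. When some actions are dangerous, one also demands that, with probability $1-\delta$, no unsafe action is ever played. Which actions are safe depends on the unknown environment.

Amani et al. [1] formalized this for linear rewards $\theta^\top x$ and a constraint $\theta^\top Bx\le c$ whose value is never observed. They obtained $\widetilde O(T^{2/3})$ regret. Liu et al. [17] showed that this rate cannot be improved when the *safety gap* $\Delta$, the slack of the constraint at the optimal action, is zero. They also obtained $\widetilde O(\sqrt T+\Delta^{-3})$ regret without knowing $\Delta$.

The lower bound of Liu et al. uses only two instances. Moreover, the learner in it has no trouble locating the good actions. What costs regret is collecting the evidence that permits playing them. This suggests two questions about safe learning in general. Is the cost of such evidence the only source of regret above $\sqrt T$? When a regret guarantee is impossible, do two instances always reveal this?

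We show that both answers are yes, up to a factor $m=\widetilde O(\mathfrak s\log N)$. Here $\mathfrak s$ is the star number of the model class and $N$ is its covering number (Theorem 5.3 and Corollary 5.4). We assume no linearity, convexity, safety margin or constraint feedback. In particular, a minimax upper bound follows from designing, separately for each instance, a safe policy that knows this instance in advance.

**Table 1:** Summary of results. Cert denotes the certification cost.

| Result | Setting | Guarantee |
|---|---|---|
| Amani et al. [1] | Linear model | $\widetilde O(T^{2/3})$ |
| Liu et al. [17] | Linear model | $\Omega(T^{2/3})$ at $\Delta=0$; $\widetilde O(\sqrt T+\Delta^{-3})$ |
| Theorem 5.3 | Any model and constraint | Bounds attainable on pairs are attainable everywhere, up to $O(m)$ |
| Corollary 5.4 | Any model and constraint | Minimax regret lies between $\sup\mathrm{Cert}$ and $O(m)(\sqrt T+\sup\mathrm{Cert})$ |
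| Theorem 4.1 | Every observation model | The factor $\mathfrak s$ is necessary |
| Theorem 4.2 | Linear model | The factor $\log N$ and the use of pairs are necessary |

There may be exponentially many tailored policies, and each can have linear regret on the wrong instance. Our approach is to use them as statistical tests. A safe policy with low regret on two instances earns close to the optimal safe value on each, so it distinguishes them whenever these values differ. A rough estimate of the true value makes such a test cheap, because the test can be aborted once its rewards fall short. A few tests then double the precision of the estimate, which makes tests of twice the length affordable. The number of epochs is therefore logarithmic, however many successive expansions of the safe set the problem requires.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 contains the lower bounds and Section 5 the algorithm. Section 6 describes the linear hard instances, Section 7 applies the theory to the linear model, and Section 8 concludes.

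## 2 Related work

Our starting point is Liu et al. [17], whose two-instance argument motivates the questions above. Saligrama [20] gives a general pairwise lower bound for safe control, in terms of the information available before a committing action. He also proves an upper bound when safe experiments are repeatable and informative. To our knowledge, no general converse to pairwise lower bounds was known for safe learning.

With noisy constraint feedback and star-convex action sets, linear problems admit $\widetilde O(\sqrt T)$ regret [13, 18, 19]. For general constraint classes with such feedback, Sridharan and Yoo [21] bound regret using the eluder dimension and a trade-off coefficient related to the decision-estimation coefficient [6]. Their lower bound is asymptotic and concerns linear regret. Hu et al. [12] show that small covering entropy alone does not suffice under stagewise constraints. Our comparison is with the best safe policies for the given problem, at every horizon.

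Trade-offs between instances are known for specific unconstrained bandits [9, 15]. In statistics, two-point arguments give the minimax rate for linear functionals over convex classes [5] and lower bounds for adaptation [3].

Several ingredients come from other areas. Certificates control the complexity of exact learning from queries [11]. The star number is due to Hanneke and Yang [10], and we use a Hellinger variant of the scale-sensitive version of Foster et al. [7]. Our elimination step adapts the edge-cutting idea from active learning [4, 8]. Abandoning a policy whose rewards fall short appears in [2]. Our refinement of the value estimate resembles estimation by successive tests [5] and Lepski's method [16].

## 3 Problem Formulation

**Notation.** Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{TV}\le\sqrt2\,h$ and $2h^2\le\mathrm{KL}$. We write $a\wedge b=\min\{a,b\}$. The notation $\widetilde O$ hides logarithms of $T$, $d$ and $1/\delta$. Action and observation spaces are standard Borel, and all kernels and safe sets are measurable.

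There is a known set of instances $\Theta$ and a decision set $\mathcal D$. In round $t$ the learner chooses $x_t\in\mathcal D$ and receives an observation drawn from $P_\theta(x_t)$, where $\theta\in\Theta$ is unknown. Each instance has a safe set $\mathcal D^s(\theta)\subseteq\mathcal D$, whose dependence on $\theta$ is known but arbitrary.

**Assumption 3.1** (Observed rewards). The observation includes a reward $y_t$ with mean $f_\theta(x_t)\in[-1,1]$ and variance at most one.

**Assumption 3.2** (Default action). A known action $x^\circ$ is safe for every instance.

The model allows any side information, or none. It includes episodic constrained MDPs, where an action is a policy and an observation is a trajectory.

A policy is *$\delta$-safe* if, under **every** $\theta\in\Theta$, all its actions lie in $\mathcal D^s(\theta)$ with probability at least $1-\delta$. Define

$$V(\theta)=\sup_{x\in\mathcal D^s(\theta)}f_\theta(x),\qquad R_t=\sum_{s\le t}\bigl(V(\theta)-f_\theta(x_s)\bigr),\qquad \mathrm{Reg}_T(\pi,\theta)=\mathbb E^\pi_\theta\Bigl[\max_{0\le t\le T}R_t\Bigr].$$

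On a safe trajectory the maximum equals the usual pseudo-regret $R_T$. It only prevents unsafe actions from cancelling earlier regret.

**Definition 3.3** (Profiles and certification). A *profile* is a positive function $r$ on a set $\Theta_0\subseteq\Theta$. An $n$-round policy $\pi$ *attains $r$ at $\theta$* if $\mathrm{Reg}_n(\pi,\theta)\le r(\theta)$. The *certification cost* is

$$\mathrm{Cert}^\delta_n(\theta)=\inf_{\pi\ \delta\text{-safe}}\mathrm{Reg}_n(\pi,\theta).$$

A policy tailored to $\theta$ already knows which action to aim for. Without the safety requirement, its cost would be zero.

Write $h_x(\nu,\theta)=h(P_\nu(x),P_\theta(x))$.

**Definition 3.4** (Star number and covering number). An *$\varepsilon$-star of size $s$* consists of instances $\theta_0,\dots,\theta_s$ and actions $x_1,\dots,x_s$ such that, for each $i\ge1$,

$$\varepsilon\le h^2_{x_i}(\theta_i,\theta_0)\le2\varepsilon,\qquad\sum_{j\ne i}h^2_{x_j}(\theta_i,\theta_0)<\varepsilon .$$

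Let $\mathfrak s\ge1$ bound the size of all $\varepsilon$-stars in $\Theta_0$ with $\varepsilon\ge1/(256T)$. Let $N$ be the least number of cells in a partition of $\Theta_0$ such that $\sup_xh_x(\nu,\theta)\le T^{-2}$ within each cell. We take both to be finite and set

$$m=\mathfrak s\,\log(2NT)\,\log^4(2T).$$

These quantities involve neither the safe sets nor the instances outside $\Theta_0$.

*Remark 3.5 (Examples).*

- With $K$ actions, $\mathfrak s\le K$, since the actions of a star are distinct.
- If $\theta$ is scalar and every $h_x(\nu,\theta)$ is nondecreasing as $\nu$ moves away from $\theta$, then $\mathfrak s\le2$. This includes noisy thresholds, whose eluder dimension grows linearly with the number of thresholds.
- If $P_\theta(x)=\mathcal N(A_x\theta,I)$ with bounded $A_x$ and bounded $\theta\in\mathbb R^d$, then $\mathfrak s\le2d$ and $m=\widetilde O(d^2)$.

For the last claim, let $G_j=A_{x_j}^\top A_{x_j}$, $G=\sum_jG_j$ and $u_i=\theta_i-\theta_0$. Then $h^2_{x_j}(\theta_i,\theta_0)=1-e^{-u_i^\top G_ju_i/8}$. Subadditivity of $1-e^{-z}$ gives $u_i^\top G_iu_i>\frac12u_i^\top Gu_i$. Hence $\operatorname{tr}(G^+G_i)>\frac12$, and these traces sum to at most $d$. A volume argument gives $\log N=\widetilde O(d)$.

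**The linear model.** This is the setting of [1, 17] with standard Gaussian noise. Here $\Theta=\{\|\theta\|\le S\}$, and $\mathcal D\subset\mathbb R^d$ is a convex body on which $\|x\|\le L$ and $|\theta^\top x|\le1$. Only $y_t\sim\mathcal N(\theta^\top x_t,1)$ is observed, and $\mathcal D^s(\theta)=\{x\in\mathcal D:\theta^\top Bx\le c\}$ with $c>0$. A ball of radius $\lambda>0$ about the origin lies in every safe set. We treat $S,L,\|B\|,c,\lambda$ as constants.

## 4 Lower Bounds

Every $\delta$-safe policy has regret at least $\mathrm{Cert}^\delta_T(\theta)$ at $\theta$. This section shows what any converse must lose. The first result applies to every observation model.

**Theorem 4.1** (The star number is necessary). *Take any observation model with an $\varepsilon$-star of size $s$, and adjoin one uninformative action. There are known rewards, safe sets and a set $\Theta_0$ such that, for all $T$ and $\delta\le1/8$,*

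$$\max_{\theta\in\Theta_0}\mathrm{Cert}^\delta_T(\theta)\le\frac{2+\log(1/\delta)}{\varepsilon},\qquad\inf_{\pi\ \delta\text{-safe}}\ \max_{\theta\in\Theta_0}\mathrm{Reg}_T(\pi,\theta)\ge\frac12\Bigl(T\wedge\Bigl\lfloor\frac{s}{6144\,\varepsilon}\Bigr\rfloor\Bigr).$$

**Theorem 4.2** (Limits in the linear model). *For every $d=2p+2\ge4$ there is a linear model, independent of $T$ and with absolute constants $S,L,\|B\|,c,\lambda$, in which the following hold for all $\delta\le1/8$.*

*(a) If $T\ge p^2$, every $\delta$-safe policy has regret at least $(pT)^{2/3}/768$ at some instance.*

*(b) There is a zero-gap instance $\theta_0$ with $\mathrm{Cert}^\delta_T(\theta_0)=O(\sqrt{T\log(T/\delta)})$. For $\rho\ge1$, every $\delta$-safe policy with regret at most $\rho$ at $\theta_0$ has regret at least $T/(1024\sqrt\rho)$ at another instance.*

The proofs are in Appendix A.

*Remark 4.3 (The entropy factor).* In the linear model, $\mathrm{Cert}_n^\delta=\widetilde O(n^{2/3})$ with no dependence on $d$ (Lemma 7.1). If Theorem 5.3 held with $m'$ in place of $m$, then $n=\lceil T/m'\rceil$ would give regret $\widetilde O(m'^{1/3}T^{2/3})$. Part (a) therefore forces $m'=\widetilde\Omega(d^2)$, which matches $\mathfrak s\log N$.

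*Remark 4.4 (Single instances do not suffice).* The profile $\sqrt T+\mathrm{Cert}^\delta_T(\theta)$ is attainable at each instance separately. By part (b) and Lemma 7.1, every safe policy exceeds it somewhere by a factor $\widetilde\Omega(T^{1/18})$.

## 5 Algorithm for Arbitrary Constraints

Fix $n\le T$ and a profile $r\ge\sqrt n$. For each pair $\nu,\nu'\in\Theta_0$ we are given a safe $n$-round policy $\pi_{\nu\nu'}$ that attains $r$ at both. We combine these policies into one. For now, assume that $\Theta_0$ is finite and that the values of $r$ are powers of two in $[1,4n]$. Appendix B removes both restrictions. Put

$$\Lambda=9+\lceil\log_2n\rceil,\qquad\kappa=2^{22}\,\mathfrak s\Lambda^3 .$$

**Experiments.** An *experiment* $e$ is a policy with a stopping rule. It starts afresh and uses only its own observations. Let $P^e_\theta$ be the law of its record. In this section, experiments last at most $n$ rounds. The star number concerns single actions, but it also controls adaptive experiments: a test aimed at one alternative is informative about others.

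**Lemma 5.1** (Decoupling). *Fix $\theta\in\Theta_0$. Let $(\nu,e)$ be a finitely supported random pair with $\nu\in\Theta_0$ and $\mathrm{TV}(P^e_\nu,P^e_\theta)\ge1/4$. If $(\nu',e')$ is an independent copy, then $\mathbb E\,h^2(P^{e'}_\nu,P^{e'}_\theta)\ge1/\kappa$.*

**Elimination.** Let $\mathcal C\subseteq\Theta_0$, and let $\mathcal E$ be a finite family of experiments. Call $\{\nu,\nu'\}\subseteq\mathcal C$ an *edge* if $\mathrm{TV}(P^e_\nu,P^e_{\nu'})\ge1/2$ for some $e\in\mathcal E$, and label it with one such $e$.

The procedure $\mathrm{Eliminate}(\mathcal C,\mathcal E,\eta)$ maintains the likelihood $\mathcal L(\nu)$ of the data collected during the call. It repeats the following step $\lceil6\kappa\log(|\Theta_0|/\eta)\rceil$ times: draw an edge with probability proportional to $(\mathcal L(\nu)\mathcal L(\nu'))^{1/4}$, and run its label. The step is skipped if no edge has positive weight. The output is the nonempty set

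$$\Bigl\{\nu\in\mathcal C:\ \mathcal L(\nu)\ge\frac{\eta}{|\Theta_0|}\max_{\mathcal C}\mathcal L\Bigr\}.$$

**Lemma 5.2** (Elimination). *If the true instance is in $\mathcal C$, then with probability at least $1-2\eta$ the output contains it and contains no edge.*

**Guarded runs.** The *guarded run* of a policy with parameters $(k,v,\rho)$ follows the policy for $k$ rounds. It is *aborted* after the first round $t\le k$ with $\sum_{s\le t}(v-y_s)>100\rho$. Here $v$ estimates the optimal safe value, and $\rho$ is the smallest regret target among the surviving instances.

> **Algorithm 1: PAIR-ELIM** (halted after round $T$)
>
> **Input:** $T$, $n$, $r$, $\{\pi_{\nu\nu'}\}$
>
> **Initialization:** $\mathcal C=\Theta_0$, $k=1$, $v=0$, $\eta=1/(\Lambda T)$
>
> 1. Set $\rho=\min_{\mathcal C}r$. For $\nu,\nu'\in\mathcal C$, let $e_{\nu\nu'}$ be the guarded run of $\pi_{\nu\nu'}$ with parameters $(k,v,\rho)$.
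> 2. Replace $\mathcal C$ by $\mathrm{Eliminate}(\mathcal C,\{e_{\nu\nu'}\},\eta)$.
> 3. If no $\nu\in\mathcal C$ has $r(\nu)=\rho$, go to Line 1. Otherwise fix such a $\nu$.
> 4. If $k<n$, set $v=V(\nu)$ and $k=2k\wedge n$, and go to Line 1.
> 5. Run $e_{\nu\nu}$ a total of $Q=8\lceil T/n\rceil+\lceil32\log T\rceil$ times. Then play $x^\circ$.

**Theorem 5.3** (Upper bound of PAIR-ELIM). *There is an absolute constant $C$ with the following property. Let $\Theta_0\subseteq\Theta$, $n\le T$ and $\delta\le1/8$, and let $r\ge\sqrt n$ be a profile on $\Theta_0$. Suppose that either*

*(i) for every pair in $\Theta_0$, some $\delta$-safe $n$-round policy attains $r$ at both instances; or*

*(ii) $r$ is constant, and for every instance in $\Theta_0$, some $\delta$-safe $n$-round policy attains $r$ there.*

*Then there is a $C(m+T/n)\delta$-safe policy $\pi$ such that*

$$\mathrm{Reg}_T(\pi,\theta)\le C\,(m+T/n)\,r(\theta)\qquad\text{for every }\theta\in\Theta_0 .$$

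The term $m\,r(\theta)$ pays for the epochs. Beyond it, the regret per round is within an absolute constant of the target $r(\theta)/n$. A policy that attains $r$ everywhere also attains it on pairs, so the choice $n=T$ gives an equivalence up to $O(m)$. The proof is in Appendix B.

The floor $\sqrt n$ is needed. Take three safe Gaussian arms, and let instance $j$ lower the mean of arm $j$ by $n^{-1/2}$. Any two instances share an optimal arm, but the three together force regret of order $\sqrt n$.

**Corollary 5.4** (Learning reduces to certification). *Compute $m$ for $\Theta$, and let $\delta\le1/8$. For every $\rho\ge\sqrt T$, a single $O(m\delta)$-safe policy has regret $O(m\rho)$ at every $\theta$ with $\mathrm{Cert}^\delta_T(\theta)<\rho$. Moreover, for an absolute constant $C'$,*

$$\sup_\theta\mathrm{Cert}^\delta_T(\theta)\ \le\ \inf_{\pi\ \delta\text{-safe}}\sup_\theta\mathrm{Reg}_T(\pi,\theta)\ \le\ C'm\Bigl(\sqrt T+\sup_\theta\mathrm{Cert}^{\delta/(C'm)}_T(\theta)\Bigr).$$

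*Proof.* The left inequality holds by definition. The other claims are case (ii) of Theorem 5.3 with $n=T$. ∎

**Computational implementation.** PAIR-ELIM enumerates pairs in a cover of $\Theta_0$ and compares the laws of experiments. It establishes what is statistically possible, and we do not claim that it is efficient.

## 6 Proof Sketch of Theorem 4.2

We give the construction here and complete the argument in Appendix A. Write $x=(a,b,u,z)\in\mathbb R\times\mathbb R\times\mathbb R^p\times\mathbb R^p$, and set

$$\mathcal D=\{\|x\|\le2,\ \|u\|\le1,\ \|z\|\le1-a+b\},\qquad Bx=(a+b,0,0,-u),\qquad c=\tfrac14,\qquad S=\tfrac12 .$$

We may take $L=2$ and $\lambda=1/3$, and $\|B\|=\sqrt2$. Consider $\theta_w=\frac14(1,0,0,w)$ with $\|w\|=\varepsilon\le1/4$.

Under $\theta_w$, safety means $a+b\le1+w^\top u$. Adding the last constraint of $\mathcal D$ gives $2a\le2+w^\top u-\|z\|$. A safe action therefore has mean reward at most $\frac14+\frac18w^\top u-\frac1{16}\|z\|$.

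The action $(1+\varepsilon/2,\varepsilon/2,w/\varepsilon,0)$, with $u=0$ if $w=0$, has zero slack and reward $\frac14+\frac\varepsilon8$. So it is optimal. Since $\|z\|\le2$, every safe action satisfies

$$V(\theta_w)-\theta_w^\top x\ \ge\ \frac{\varepsilon-w^\top u}{8}+\frac{\|z\|^2}{32},\tag{1}$$

and both terms are nonnegative.

The learner must align $u$ with $w$, but it learns about $w$ only through the costly coordinate $z$. Finding the direction of $w$ costs order $p^2/\varepsilon^2$, and ignoring it costs order $\varepsilon T$. Balancing the two gives (a).

At $w=0$, the optimal action $e_1=(1,0,0,0)$ satisfies $Be_1=e_1$, so its own rewards certify it. However, a policy that spends only $\rho$ there cannot detect a perturbation of size $\rho^{-1/2}$. This gives (b).

## 7 Application to the Linear Model

**Lemma 7.1.** *In the linear model, $\mathrm{Cert}^\delta_n(\theta)=\widetilde O(n^{2/3}\wedge\Delta^{-2})$ for every $\theta$, with no dependence on $d$.*

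**Corollary 7.2.** *Let $T\ge d^2$, $n=\lceil T/d^2\rceil$ and $\sqrt n\le\rho\le n^{2/3}$. For some $K=\widetilde O(d^2)$ and every $\delta\le1/K$, there is a $K\delta$-safe policy whose regret is $\widetilde O(d^2\rho)$ wherever $\mathrm{Cert}^\delta_n(\theta)<\rho$, and $\widetilde O(T/\sqrt\rho)$ everywhere.*

The proofs are in Appendix C. By Theorem 4.2(b), this trade-off is optimal in $T$ and $\rho$ up to logarithms.

At $\rho=n^{2/3}$ the bound is $\widetilde O((dT)^{2/3})$, which Theorem 4.2(a) matches. Thus the worst-case dependence on dimension, left open in [17], is $d^{2/3}$.

At $\rho=\widetilde\Theta(\sqrt n)$ the regret is $\widetilde O(d\sqrt T)$ for all $\Delta\ge n^{-1/4}$, and also at the zero-gap instance of Theorem 4.2(b). A zero gap therefore does not by itself make an instance hard.

## 8 Discussion and Conclusion

Above $\sqrt T$, and up to the factor $m$, a uniform regret target is attainable exactly when each instance can be certified within it. An instance-dependent target is attainable exactly when no pair of instances rules it out.

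The result has limitations. The reduction needs the tailored policies as input, and they must be safe on all of $\Theta$. Restarting them multiplies the risk, which costs only logarithmic factors when certification depends logarithmically on $1/\delta$. The factor $\log N$ is necessary for linear models, but we have not determined for which other classes it is needed. Finally, restarts require constraints that apply round by round or episode by episode. Irreversible budgets, as in [20], remain open.

## A Proofs of Theorems 4.1 and 4.2

We begin with a form of the classical Hellinger-process inequalities [14].

**Lemma A.1.** *For an experiment $e$ of bounded length and instances $\nu,\theta$, let $A=\sum_th^2_{x_t}(\nu,\theta)$, summed over the observed rounds. Then*

$$\mathbb E_\theta[1\wedge A]\le10\,h^2(P^e_\nu,P^e_\theta),\qquad\mathrm{TV}(P^e_\nu,P^e_\theta)\le\mathbb P_\theta(A>1/128)+1/8 .$$

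*Proof.* Work under $\theta$, and let $n$ bound the length. Put $a_t=h^2_{x_t}(\nu,\theta)$, with $a_t=0$ after stopping. Let $Z_t$ be the square root of the likelihood ratio of $\nu$ to $\theta$ after $t$ rounds.

Given the past and $x_t$, the mean of $Z_t$ is $(1-a_t)Z_{t-1}$. Both $Z$ and $Z^2$ are supermartingales, and

$$H:=h^2(P^e_\nu,P^e_\theta)=1-\mathbb EZ_n=\mathbb E\sum_tZ_{t-1}a_t .$$

Let $\sigma$ be the first time that $Z_t<1/2$, or $n$ if there is none. Then

$$\mathbb P(\min_tZ_t<1/2)\le4\,\mathbb E(1-Z_\sigma)^2\le8(1-\mathbb EZ_\sigma)\le8H .$$

Outside this event, $A\le2\sum_tZ_{t-1}a_t$. This proves the first inequality.

For the second, halt $e$ just before the observation that would make $\sum a_t$ exceed $1/128$. In the halted experiment, $Z_t/\prod_{s\le t}(1-a_s)$ is a martingale of mean one, and the product is at least $1-1/128$. So the two halted laws have $h^2\le1/128$ and $\mathrm{TV}\le1/8$. For any event $F$, the halted record determines $F\cap\{A\le1/128\}$. Hence $\mathbb P_\theta(F)-\mathbb P_\nu(F)\le\mathbb P_\theta(A>1/128)+1/8$. ∎

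### Proof of Theorem 4.1

**Instance construction.** The star satisfies $\sum_{i,j}h^2_{x_j}(\theta_i,\theta_0)\le3s\varepsilon$. Therefore

$$I=\Bigl\{j:\sum_ih^2_{x_j}(\theta_i,\theta_0)\le6\varepsilon\Bigr\}$$

has at least $s/2$ elements. The new action $\star$ has reward one. All old actions have reward zero and keep their observations as signals. Set $\mathcal D^s(\theta_0)=\{x_j:j\in I\}$, and add $\star$ to this set for every other instance. Let $\Theta_0=\{\theta_0\}\cup\{\theta_i:i\in I\}$.

**Certification.** The cost at $\theta_0$ is zero. For $\theta_i$, play $x_i$ until the likelihood ratio of $\theta_i$ to $\theta_0$ reaches $1/\delta$, and then play $\star$. Ville's inequality makes this policy $\delta$-safe.

Apply Markov's inequality to the square root of the inverse ratio. Under $\theta_i$, the test lasts more than $t$ rounds with probability at most $1\wedge\delta^{-1/2}e^{-\varepsilon t}$. Summing over $t\ge0$ gives the first bound.

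**Learning.** Let $t_0=T\wedge\lfloor s/(6144\varepsilon)\rfloor$. Run a $\delta$-safe policy for $t_0$ rounds, halting before the observation if it picks an action outside $\mathcal D^s(\theta_0)$. Under $\theta_0$ it is halted with probability at most $1/8$.

Averaging over $I$ gives an $i$ with $\mathbb E_{\theta_0}\sum_th^2_{x_t}(\theta_i,\theta_0)\le12\varepsilon t_0/s\le1/512$. By Lemma A.1 and Markov's inequality, the laws under $\theta_0$ and $\theta_i$ are within $3/8$ in total variation. So under $\theta_i$, the first $t_0$ rounds all have regret one with probability at least $1/2$. ∎

### Proof of Theorem 4.2

Use the construction of Section 6. Given a $\delta$-safe policy and $\rho>0$, halt the policy just before the observation that would make $\sum_t\|z_t\|^2$ exceed $256\rho$. Let $\mathcal H$ be the halted record and $P_w$ its law under $\theta_w$. Put $\hat u=T^{-1}\sum_tu_t$ if the policy is never halted, and $\hat u=0$ otherwise.

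Suppose the regret at $\theta_w$ is at most $\rho$. With probability at least $3/4$, the full trajectory is safe and $R_T\le8\rho$. By (1), on this event

$$\text{the policy is not halted and}\quad w^\top\hat u\ge\varepsilon-64\rho/T.\tag{2}$$

The chain rule, summed over the observed rounds, gives

$$\mathrm{KL}(P_w\|P_{w'})=\tfrac1{32}\,\mathbb E_w\sum_t\bigl((w-w')^\top z_t\bigr)^2.\tag{3}$$

**Part (a).** Let $\varepsilon=\frac14(p^2/T)^{1/3}$ and $\rho=\varepsilon T/192=(pT)^{2/3}/768$. Suppose the regret is at most $\rho$ everywhere. Draw $w=\varepsilon\sigma/\sqrt p$ with $\sigma$ uniform on $\{\pm1\}^p$. By (2) and $\|\hat u\|\le1$,

$$\bigl(\mathbb E\|\mathbb E[w\mid\mathcal H]\|^2\bigr)^{1/2}\ge\mathbb E\,w^\top\hat u\ge\tfrac34\cdot\tfrac{2\varepsilon}3-\tfrac\varepsilon4=\tfrac\varepsilon4 .$$

Fix the signs other than $\sigma_i$, and let $q_\pm$ be the densities of $\mathcal H$ for $\sigma_i=\pm1$. The posterior mean of $\sigma_i$ then has second moment

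$$\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le2h^2(q_+,q_-),$$

which is at most the KL divergence in either direction. Jensen's inequality and (3) give

$$\mathbb E\bigl(\mathbb E[\sigma_i\mid\mathcal H]\bigr)^2\le\frac{\varepsilon^2}{8p}\,\mathbb E\sum_tz_{t,i}^2 .$$

Summing over $i$ yields $\varepsilon^2/16\le32\varepsilon^4\rho/p^2$. Thus $\rho\ge(pT)^{2/3}/32$, a contradiction.

**Part (b), the trade-off.** Let $\theta_0$ correspond to $w=0$, and suppose the regret there is at most $\rho$. Fix $w$ of norm $\varepsilon=1/(16\sqrt\rho)$. After changing the sign of $w$ if necessary, (2) at $\theta_0$ shows that

$$F=\{\text{not halted},\ w^\top\hat u\le0\}$$

has $P_0(F)\ge3/8$. By (3) and Pinsker's inequality, $\mathrm{TV}(P_0,P_w)\le2\varepsilon\sqrt\rho=1/8$.

So under $\theta_w$, with probability at least $1/8$, the event $F$ occurs and the trajectory is safe. There (1) gives $R_T\ge\varepsilon T/8$. The regret is at least $\varepsilon T/64=T/(1024\sqrt\rho)$.

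**Part (b), certification.** Play $x_t=\alpha_te_1$, where $\alpha_1=1/2$ and

$$U_t=\frac1t\sum_{i\le t}\frac{y_i}{\alpha_i}+\sqrt{\frac{8\log(T/\delta)}t},\qquad\alpha_{t+1}=\max\Bigl\{\frac12,\ \frac1{\max\{1,4U_t\}}\Bigr\}.$$

Under any $\nu\in\Theta$, the errors $y_i/\alpha_i-\nu_1$ are conditionally $2$-sub-Gaussian. With probability at least $1-\delta$, we therefore have $U_t\ge\nu_1$ for all $t\le T$. Since $\nu_1\le1/2$, this implies $\alpha_t\nu_1\le1/4$ for all $t$, which is safety.

Under $\theta_0$, round $t+1$ has regret between $0$ and $(U_t-1/4)_+$. The latter has mean $O(\sqrt{\log(T/\delta)/t})$. Summing over $t$ completes the proof. ∎

## B Proof of Theorem 5.3

### Proof of Lemma 5.1

**Choosing a scale.** Draw $(\nu,e)$ and then a record from $P^e_\theta$. Put $a_t=h^2_{x_t}(\nu,\theta)$. By Lemma A.1, $\sum_ta_t>1/128$ with probability at least $1/8$.

Terms below $1/(256n)$ contribute at most $1/256$. The others lie in at most $\Lambda$ dyadic bands $[\varepsilon,2\varepsilon)$ with $1/(256n)\le\varepsilon\le1$. On this event, some band therefore contributes more than $1/(256\Lambda)$.

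Hence there is a deterministic $\varepsilon$ with the following property. For $q=\lceil1/(512\Lambda\varepsilon)\rceil$, the event $F$ that at least $q$ rounds have $a_t\in[\varepsilon,2\varepsilon)$ has probability at least $1/(8\Lambda)$. Note that $1/(512\Lambda)\le q\varepsilon\le2$.

On $F$, call the first $q$ such rounds *marked*, and let $x$ be the action of a uniformly chosen marked round. Let $\mu$ be the law of $(\nu,x)$ given $F$.

**Using the star number.** For independent draws $(\nu,x)$ and $(\nu',x')$ from $\mu$, we claim that

$$\mathbb E\bigl[\varepsilon\wedge h^2_{x'}(\nu,\theta)\bigr]\ge\frac{\varepsilon}{4\mathfrak s}.\tag{4}$$

We may take $\mathfrak s$ to be an integer. Suppose (4) fails, and draw $2\mathfrak s$ independent pairs $(\nu_i,x_i)$ from $\mu$. By Markov's inequality, each $i$ satisfies

$$\sum_{j\ne i}\bigl(\varepsilon\wedge h^2_{x_j}(\nu_i,\theta)\bigr)<\varepsilon$$

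with probability greater than $1/2$. For such an $i$, no term is truncated. In some outcome there are more than $\mathfrak s$ such indices, and they form an $\varepsilon$-star centred at $\theta$. This contradiction proves (4).

**Returning to experiments.** Take an independent copy $(\nu',e')$ with its own record under $\theta$ and its own event $F'$. Let $A'=\sum_th^2_{x'_t}(\nu,\theta)$. Since $q\varepsilon\le2$, on $F'$ we have

$$1\wedge A'\ge\frac12\sum_{t\text{ marked}}\bigl(\varepsilon\wedge h^2_{x'_t}(\nu,\theta)\bigr).$$

Restricting to $F\cap F'$ and using (4),

$$\mathbb E[1\wedge A']\ge\frac1{64\Lambda^2}\cdot\frac{q\varepsilon}{8\mathfrak s}\ge\frac{2^{-18}}{\mathfrak s\Lambda^3}.$$

The first inequality of Lemma A.1, applied conditionally on $(\nu,e')$, completes the proof. ∎

### Proof of Lemma 5.2

Let $\theta$ be the true instance and $M=|\Theta_0|$. Each ratio $\mathcal L(\nu)/\mathcal L(\theta)$ has mean at most one. By Markov's inequality and a union bound, $\theta$ is removed with probability at most $\eta$.

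Consider the potential

$$\Phi=\sum_{\text{edges }\{\nu,\nu'\}}\Bigl(\frac{\mathcal L(\nu)\mathcal L(\nu')}{\mathcal L(\theta)^2}\Bigr)^{1/4},$$

which starts at no more than $M^2$. By the triangle inequality, an edge with label $e$ has an endpoint $\nu$ with $\mathrm{TV}(P^e_\nu,P^e_\theta)\ge1/4$. Fix such an endpoint for each edge.

Suppose that experiment $e'$ is run, and let $l_\nu,l_{\nu'}$ be its likelihood ratios relative to $\theta$. The term of this edge is multiplied by

$$(l_\nu l_{\nu'})^{1/4}\le\tfrac12\bigl(\sqrt{l_\nu}+\sqrt{l_{\nu'}}\bigr),$$

whose mean is at most $1-\frac12h^2(P^{e'}_\nu,P^{e'}_\theta)$.

The normalized terms of $\Phi$ are exactly the probabilities with which edges are drawn. Lemma 5.1 therefore shows that each step multiplies $\Phi$ by at most $1-1/(2\kappa)$ in conditional expectation. At the end, $\mathbb E\Phi\le M^2(\eta/M)^3$.

If the output contains an edge, then $\Phi\ge(\eta/M)^{1/2}$, because $\max_{\mathcal C}\mathcal L\ge\mathcal L(\theta)$. By Markov's inequality, this has probability at most $\eta$. ∎

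### Analysis of Algorithm 1

First suppose that $\Theta_0$ is finite and that $r$ takes values among the powers of two in $[1,4n]$. In case (ii), let $\pi_{\nu\nu'}$ be the given policy for $\nu$. We analyze the algorithm as if it were never halted and count only its first $T$ rounds. An *epoch* is one execution of Lines 1 and 2.

**Number of runs and safety.** After each epoch, either $\rho$ at least doubles, or $k$ is replaced by $2k\wedge n>k$, or Line 5 is reached. So there are at most $2\Lambda$ epochs on every trajectory. The number of guarded runs is at most

$$J=2\Lambda\lceil6\kappa\log(|\Theta_0|\Lambda T)\rceil+Q .$$

Each run is a prefix of a freshly started $\delta$-safe policy. Under any instance in $\Theta$, and given the past, it contains an unsafe action with probability at most $\delta$. Hence the algorithm is $J\delta$-safe.

**Rewards track the value.** Suppose a $\delta$-safe $n$-round policy attains $r$ at $\nu$. Under $\nu$, consider three events:

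- an unsafe action is played, which has probability at most $1/8$;
- $\max_tR_t>16r(\nu)$, which has probability at most $1/16$ by Markov's inequality;
- $\max_t|\sum_{s\le t}(y_s-f_\nu(x_s))|>4\sqrt n$, which has probability at most $1/16$ by Kolmogorov's inequality.

Safe trajectories have $R_t\ge0$. So with probability at least $3/4$,

$$-4\sqrt n\le\sum_{s\le t}\bigl(V(\nu)-y_s\bigr)\le20\,r(\nu)\qquad\text{for all }t\le n.\tag{5}$$

The left inequality alone holds with probability at least $3/4$ for every $\delta$-safe policy.

**The invariant.** Let $\theta\in\Theta_0$ be the true instance. Let $\mathcal G$ be the event that every call to Eliminate retains $\theta$ and leaves no edge. By Lemma 5.2, $\mathbb P(\mathcal G)\ge1-4/T$. We show that on $\mathcal G$, every epoch starts with

$$k\,|V(\nu)-v|\le80\,r(\nu)\qquad\text{for all }\nu\in\mathcal C.\tag{6}$$

This holds initially, and returning from Line 3 preserves it. Otherwise, let $\nu$ be the survivor fixed in Line 3, so that $r(\nu)=\rho$. Let $\nu'$ be any survivor. For the experiment $e_{\nu\nu'}$, define

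$$F=\Bigl\{\text{not aborted, and }\Bigl|\sum_{s\le k}(V(\nu)-y_s)\Bigr|\le20\rho\Bigr\}.$$

If (5) holds for $\nu$, then (6) gives $\sum_{s\le t}(v-y_s)\le100\rho$ for all $t\le k$, and $F$ occurs. Thus $\mathbb P_\nu(F)\ge3/4$. Since $\{\nu,\nu'\}$ is not an edge, $\mathbb P_{\nu'}(F)>1/4$.

Now regard $F$ as an event for the full, unguarded run of $\pi_{\nu\nu'}$. In case (i), it must intersect the event (5) for $\nu'$. Comparing the two bounds at $t=k$ gives

$$k\,|V(\nu)-V(\nu')|\le20\rho+20\,r(\nu')\le40\,r(\nu').\tag{7}$$

In case (ii), $F$ intersects the event that the left inequality of (5) holds for $\nu'$. This gives $k(V(\nu)-V(\nu'))\le24\rho$. Since $r$ is constant, we may exchange $\nu$ and $\nu'$, and (7) follows again.

Line 4 sets $v=V(\nu)$ and at most doubles $k$. So (7) restores (6).

**The last line fills the horizon.** Condition on a history in $\mathcal G$ up to Line 5. As above, $e_{\nu\nu}$ lasts $n$ rounds without being aborted with probability at least $3/4$ under $\nu$. Since $\{\nu,\theta\}$ is not an edge, this probability exceeds $1/4$ under $\theta$.

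By a Chernoff bound, at least $Q/8\ge T/n$ of the $Q$ runs are not aborted, except with probability $e^{-Q/32}\le1/T$. So, outside an event of total probability $5/T$, the event $\mathcal G$ holds and the first $T$ rounds all belong to guarded runs.

**Regret of one run.** For a guarded run, let $W=\max_t|\sum_{s\le t}(y_s-f_\theta(x_s))|$. By Doob's inequality, its mean given the earlier runs is at most $2\sqrt n\le2r(\theta)$.

On $\mathcal G$ we have $\rho\le r(\theta)$, and (6) holds at $\theta$. If the run reaches its round $t$, it was not aborted after round $t-1$. Therefore

$$\sum_{s\le t}\bigl(V(\theta)-f_\theta(x_s)\bigr)\le2+k|V(\theta)-v|+100\rho+W\le182\,r(\theta)+W .$$

Sum over at most $J$ runs, and bound the regret by $2T$ on the exceptional event. This gives

$$\mathrm{Reg}_T(\pi,\theta)\le184\,J\,r(\theta)+10 .$$

**General classes and profiles.** Replace $r$ by the least power of two that is at least $r\wedge2n$. This at most doubles $r$. It preserves the hypotheses, since $n$-round regret never exceeds $2n$.

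Refine the partition of Definition 3.4 by the values of $r$ and $\lfloor TV\rfloor$. Choose a representative of each of the at most $N\Lambda(2T+1)$ cells, and run the algorithm on the representatives. Then $J=O(m+T/n)$, and the safety argument already covers all of $\Theta$.

Let $\theta\in\Theta_0$ have representative $\bar\theta$. Coupling round by round shows that their $T$-round laws are within $\sqrt2/T$ in total variation. Rewards have second moment at most two, so Cauchy–Schwarz gives

$$|f_\theta(x)-f_{\bar\theta}(x)|\le4h_x(\theta,\bar\theta)\le4T^{-2}.$$

Also $|V(\theta)-V(\bar\theta)|\le1/T$. The regrets at $\theta$ and $\bar\theta$ therefore differ by at most $2\sqrt2+5<8$. Since $r(\theta)=r(\bar\theta)\ge1$, the theorem follows. ∎

## C Proofs for Section 7

### Proof of Lemma 7.1

Let $x^*$ be optimal for $\theta$, and put $g=Bx^*$. If $g=0$, always play $x^*$. Otherwise play $\lambda g/\|g\|$ for $j$ rounds, with average reward $\bar y$, and set

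$$U=\frac{\|g\|}{\lambda}\Bigl(\bar y+\sqrt{2\log(1/\delta)/j}\Bigr).$$

From then on, play $c\,x^*/\max\{c,U\}$. Under any $\nu$, we have $\nu^\top g\le U$ with probability at least $1-\delta$, and then all actions are safe.

Under $\theta$, the regret is at most $2j+(n/c)\,\mathbb E(U-c)_+$. The variable $U-c$ is Gaussian with mean $-\Delta+O(\sqrt{\log(1/\delta)/j})$ and variance $O(1/j)$. Take $j=\lceil n^{2/3}\rceil$, or take $j$ to be a large constant multiple of $\Delta^{-2}\log(n/\delta)$. ∎

### Proof of Corollary 7.2

Let $r(\theta)=\rho$ if $\mathrm{Cert}^\delta_n(\theta)<\rho$. Otherwise let $r(\theta)=n/\sqrt\rho\ge n^{2/3}$. By Lemma 7.1, each $\theta$ has a $\delta$-safe policy $\pi_\theta$ with regret $\widetilde O(r(\theta))$ there. In the first case we choose it with regret at most $\rho$.

By Theorem 5.3, it suffices to attain $\widetilde O(r)$ on each pair $\theta,\theta'$ with risk $\delta\,\mathrm{polylog}(2n)$.

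**Equal targets.** If $r(\theta)=r(\theta')$, apply Theorem 5.3(ii) with horizon $n$ to $\Theta_0=\{\theta,\theta'\}$. This class has $\mathfrak s=1$ and $N\le2$.

In the remaining cases, we may assume $r(\theta)=\rho<r(\theta')$.

**Distant instances.** Suppose $\|\theta-\theta'\|\ge\rho^{-1/2}$. Play $\lambda(\theta-\theta')/\|\theta-\theta'\|$ for $O(\rho\log 2n)$ rounds. This identifies the member of the pair with error probability at most $1/n$. Then run its policy.

**Nearby instances.** Suppose $\|\theta-\theta'\|<\rho^{-1/2}$. Multiplying an action that is safe for one instance by $c/(c+\|B\|L\|\theta-\theta'\|)$ makes it safe for the other. Hence $|V(\theta)-V(\theta')|=O(\rho^{-1/2})$.

Run $\pi_\theta$, restarting whenever the sum of $V(\theta)-y_s$ in the current attempt exceeds $20\rho$. After $\lceil\log_22n\rceil$ failed attempts, switch to $\pi_{\theta'}$. As in Appendix B, the attempts lose $\widetilde O(\rho)$ in expectation relative to the level $V(\theta)$.

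Under $\theta$, (5) shows that the switch has probability at most $1/n$, so the regret is $\widetilde O(\rho)$. Under $\theta'$, the regret is at most

$$n|V(\theta)-V(\theta')|+\widetilde O\bigl(\rho+r(\theta')\bigr)=\widetilde O\bigl(r(\theta')\bigr).\qquad∎$$
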